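# Range Propagation and the Pass Complexity of Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Large Nuclear Norm Minimization (NNM) problems are solved by host algorithms that approximate Singular Value Thresholding (SVT) with block matrix products. Each product is a pass over the data, and most passes are spent on power iterations. We determine how many passes are needed. For smooth convex losses, accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-2/3})$ passes. This lies strictly between the $\epsilon^{-1/2}$ iterations of accelerated methods with exact SVT and the $\epsilon^{-1}$ passes obtained by running a Krylov solver inside them. The lower bound holds for all randomized algorithms, so no SVT approximation with a bounded number of power iterations preserves the $O(1/t^2)$ rate. The upper bound is attained by a new solver that combines Gauss–Newton steps and multiplicative weights on a propagated range. For the alternating direction method, we show that the errors of range propagation telescope, and that the $O(1/t)$ rate is kept with no power iteration inside the loop. None of the results assumes a spectral gap.

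## 1 INTRODUCTION

Robust principal component analysis (RPCA), matrix completion and multivariate regression are commonly posed as Nuclear Norm Minimization (NNM),

$$\min_{X\in\mathbb R^{m\times n}}F(X)=f(X)+\tau\|X\|_*. \tag{1}$$

First-order hosts for (1) repeatedly apply the Singular Value Thresholding (SVT) operator $\mathbb S_\tau$, which replaces each singular value $\sigma$ by $(\sigma-\tau)_+$.

The fast randomized SVT (FRSVT) of Oh *et al.* [1] thresholds a small factor of the input instead. It takes its basis from the previous iteration, a technique called *range propagation*, and refines it by power iterations. That paper closes with two questions. Do hosts still converge with such an approximation? Can the power iteration, its main cost, be relaxed? We study both by counting passes.

**Problem** (**Smooth NNM**). *Let $f$ be convex, with an $L$-Lipschitz gradient in the Frobenius norm, and let (1) have a minimizer with $\|X^*\|_*\le R$. Given $L,\tau,R,\epsilon$, find $X$ with $F(X)-F(X^*)\le\epsilon$.*

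**Definition 1** (**Pass**). *In a pass of width $w$, an algorithm chooses a point $X$ and matrices $\Omega_1,\Omega_2$ with at most $w$ columns each. It receives $f(X)$, $\nabla f(X)\Omega_1$ and $\nabla f(X)^\top\Omega_2$.*

Every block product that FRSVT makes inside a proximal gradient host is a pass. If $w\ge\min(m,n)$, one pass reveals the whole gradient, so the question concerns widths far below the dimension. The following is our main result.

**Theorem 1** (**Pass complexity of smooth NNM**). *Let $a=LR^2/\epsilon\ge2$, $b=\tau R/\epsilon$ and $\ell=\log((m+n)(a+b))$.*

*(i) A randomized algorithm solves smooth NNM with probability at least $0.9$ using*
$$O\big(a^{1/6}(a+b)^{1/2}\ell^2\big)$$
*passes of width $\mathrm{poly}(a,b,\ell)$.*

*(ii) Let $a\ge10^6$ and $b\ge a^{1/3}$. For every $w$ there is a size $m=n\le\mathrm{poly}(w,a,b)$ at which every randomized algorithm that succeeds with probability at least $1/2$ on all instances needs at least $a^{1/6}b^{1/2}/200$ passes of width $w$.*

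For fixed $L,\tau,R$, both bounds are $\epsilon^{-2/3}$ up to logarithms. When $\tau=\Omega(LR)$, they match in all parameters. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_2$, $\lVert\cdot\rVert_*$ | Frobenius (or Euclidean), spectral and nuclear norms |
| $P^\perp$ | $I-P$, for an orthogonal projector $P$ |
| $\mathrm{orth}(\cdot)$ | Orthonormal basis of the column space |
| $\mathcal B$, $\mathcal D$ | Squared Bures distance and relative entropy (Sec. 2.3) |

TABLE 1: Notation

The contributions are as follows.

- We prove an $\Omega(\epsilon^{-2/3})$ lower bound on passes. Keeping the accelerated rate for $t$ iterations therefore costs $\Omega(t^{1/3})$ passes per iteration on average, however SVT is implemented.
- We give a solver that attains this bound up to logarithms.
- We show that range propagation satisfies the optimality inequality of exact SVT up to a telescoping term. As a result, the alternating direction method (ADMM) keeps its $O(1/t)$ rate with three block products per iteration, for every closed convex loss (Theorem 2 and Corollary 1).

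### 1.1 Related Works

Accelerated proximal gradient methods need $O(\epsilon^{-1/2})$ exact SVTs [2], which matches the classical lower bound for smooth minimization [3]. Without a gap, a block Krylov solver needs depth $\tilde O(\epsilon^{-1/2})$ to resolve singular values to accuracy $\epsilon$ [4]. Nesting the two gives a count of order $\epsilon^{-1}$, and we know of no better published bound for small widths. Frank–Wolfe methods with Lanczos steps use $\tilde O(\epsilon^{-3/2})$ products [5].

Warm-started SVT was used by Lin and Wei [6] before FRSVT. Standard analyses of inexact hosts require summable errors [7], [8]. This includes the recent work of Bellavia *et al.* [9] on Lanczos and randomized SVT, where errors that are merely bounded leave an error floor in the guarantee. Li *et al.* [10] analyze proximal gradient and ADMM with warm-started polynomial filters. They assume a uniform eigenvalue gap and a uniform angle condition, and their degree grows logarithmically unless further assumptions hold. Our analysis lets the errors cancel, so they need not be individually small.

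Simchowitz *et al.* [11] prove lower bounds for a single eigenvector computation, and Garber [12] proves lower bounds for weak proximal oracles. Karmarkar *et al.* [13] obtain the exponent $2/3$ for a different problem, the number of matrix-vector products needed for games with vector variables.

Our solver borrows factorization [14], matrix multiplicative weights [15], proximal extragradient corrections [16] and the "convex until proven guilty" principle [17]. The lower bound borrows the dead zones and random rotations of Woodworth and Srebro [18], together with a pointer-chasing argument.

**Scope of this work** We count passes in exact arithmetic. The widths are polynomials of high degree, which we have not optimized, and we make no claim about running time. Algorithm 1 is a variant of FRSVT, so our results do not cover the implementation in [1] verbatim.

## 2 LOW-RANK OPTIMIZATION WITH RANGE PROPAGATION

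We first collect two range-finding tools. We then describe an SVT module for general hosts and the solver of Theorem 1(i).

### 2.1 Finding Approximate Range

**Lemma 1** (Halko *et al.* [19], Theorem 10.6 with $p=k$). *Let $k\ge2$, let $\Omega$ be standard Gaussian with $2k$ columns, and let $P$ project onto the range of $A\Omega$. Then*
$$\mathbb E\|P^\perp A\|_2\le3\sigma_{k+1}(A)+\frac4{\sqrt k}\Big(\sum_{j>k}\sigma_j^2(A)\Big)^{1/2}\le\frac{7\|A\|}{\sqrt k}.$$

**Lemma 2** (**Deflation**). *Let $G\in\mathbb R^{d\times d}$ be symmetric, with $\|G\|_2\le\Lambda$ and at most $k$ eigenvalues below $-\gamma/3$, where $k\ge2$ and $0<\gamma\le\Lambda$. Using $O(\sqrt{\Lambda/\gamma}\log\frac{2d\Lambda}{\gamma\beta})$ block products of width $2k$, one finds a projector $P_0$ of rank at most $2k$ such that $G+\Lambda P_0\succeq-\gamma I$ with probability at least $1-\beta$.*

*Proof.* A Chebyshev polynomial $c$ of this degree satisfies $|c|\le1$ on $[-\gamma/3,\Lambda]$ and $|c|\ge42\sqrt d\,\Lambda/(\gamma\beta)$ below $-2\gamma/3$. Lemma 1 for $c(G)$ and Markov's inequality give $\|P_0^\perp c(G)\|_2\le7\sqrt d/\beta$ with the stated probability.

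Let $\Pi$ be the spectral projector of $G$ for eigenvalues below $-2\gamma/3$. Then $\|P_0^\perp\Pi\|_2\le\gamma/(6\Lambda)$, so $\Pi\preceq P_0+\frac{\gamma}{3\Lambda}I$. The claim follows from $G\succeq-\frac{2\gamma}3I-\Lambda\Pi$. □

### 2.2 SVT without Power Iteration

Algorithm 1 propagates the whole right basis, including directions whose singular values fall below $\tau$. The initial basis $V_0$ may be empty, and the over-sampling columns $E_t$ are arbitrary.

---
**Algorithm 1** SVT by range propagation

**Input:** $A_t$, $\tau$, the previous basis $V_{t-1}$, extra columns $E_t$.

1. $U_t=\mathrm{orth}([A_tV_{t-1},\,E_t])$
2. $B_t=U_t^\top A_t$

**Output:** $X_t=U_t\,\mathbb S_\tau(B_t)$ and $V_t=\mathrm{orth}(B_t^\top)$.

---

Write $\rho_t=\|A_t-U_tB_t\|_2$. The condition $\rho_t\le\tau$ is the residual check of [1, Sec. 3.2]. It does not force $X_t$ to be close to $\mathbb S_\tau(A_t)$, but Sec. 3.1 shows that it is sufficient for ADMM.

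### 2.3 A Pass-Optimal Solver

**Lifting** Let $d=m+n$. For a symmetric $d\times d$ matrix $Z$ with upper right $m\times n$ block $Z_{12}$, put
$$\mathcal F(Z)=\frac{f(2RZ_{12})+\tau R\operatorname{tr}Z}{2LR^2}.$$
This function is convex and 1-smooth, and a block product with its gradient costs one pass.

For $Z\succeq0$ we have $2\|Z_{12}\|_*\le\operatorname{tr}Z$, and equality is attainable for every $Z_{12}$. Hence $\mathcal F$ has a minimizer $Z^*$ over $Z\succeq0$ with $\operatorname{tr}Z^*\le1$, and it suffices to minimize $\mathcal F$ there to accuracy $1/(2a)$. Optimality gives
$$0\preceq\nabla\mathcal F(Z^*)\preceq(b/a)I,\qquad\langle\nabla\mathcal F(Z^*),Z^*\rangle=0.$$
In particular $\mathcal F(0)-\mathcal F(Z^*)\le\frac12$. Set $\Lambda=b/a+10$.

**Epochs** Starting from $Z=0$, we run one epoch for each $\gamma=1,\frac12,\frac14,\dots$, ending with the first $\gamma\le1/(4a)$. An epoch works with
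$$H(Z)=\mathcal F(Z)-\mathcal F(Z^*)+\gamma\operatorname{tr}Z.$$
Only differences of values of $H$ are used. The epoch turns a point with $H\le4\gamma$ into one with $H\le2\gamma$, which is then a valid input for the next epoch. For a large absolute constant $C$, its parameters are
$$\mu=\gamma^{2/3},\quad N=\lceil C\gamma^{-1/3}\ell\rceil,\quad\xi=\frac{\gamma^2}{CN},\quad\omega=\frac{\xi^2}{16d},\quad\zeta=\frac{\mu^2\xi}{C\Lambda}.$$

Let $\kappa(x)=x/(1+x/\mu)$. Chebyshev approximation of the reciprocal gives a polynomial $p$ of degree $O(\sqrt{\Lambda/\mu}\,\ell)$ with $|p-\kappa|\le\zeta/\sqrt d$ on $[-\mu/2,2\Lambda]$.

The matrix $\nabla\mathcal F(0)$ is within Frobenius distance 1 of $\nabla\mathcal F(Z^*)\succeq0$, so it has at most $9/\gamma^2$ eigenvalues below $-\gamma/3$. Lemma 2 then provides
$$G_0=\nabla\mathcal F(0)+\gamma I+\Lambda P_0,\qquad0\preceq G_0\preceq2\Lambda I,\qquad K_0=p(G_0). \tag{2}$$
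Both $G_0$ and $K_0$ are accessed only through products.

**Weights** Besides $Z$, the solver keeps a weight matrix $W\succ0$. The two are coupled by the squared Bures distance [20],
$$\mathcal B(Z,W)=\min_{VV^\top=Z,\ UU^\top=W}\|V-U\|^2=\operatorname{tr}Z+\operatorname{tr}W-2\|Z^{1/2}W^{1/2}\|_*.$$
The factors may have any common number of columns. The minimum is attained at $U=W^{1/2}$ and $V=Z^{1/2}O$ for an orthogonal polar factor $O$. We also use the relative entropy
$$\mathcal D(Y,W)=\operatorname{tr}(Y\log Y-Y\log W-Y+W).$$

Given such $V,U$ and $G=\nabla H(Z)$, let $Z_D=Z+VD^\top+DV^\top$. The Gauss–Newton model and its gradient are
$$q(D)=H(Z_D)+\langle G,DD^\top\rangle+\mu\|V+D-U\|^2,$$
$$\tfrac12\nabla q(D)=\nabla H(Z_D)V+GD+\mu(V+D-U). \tag{3}$$

---
**Algorithm 2** One epoch of the solver

**Input:** $Z\succeq0$ with $H(Z)\le4\gamma$.

Prepare (2), and set $W=Z+\omega I$ and $\mathcal V=\mathrm{range}(Z)$. Repeat the following $N$ times, with $G=\nabla H(Z)$ and $P$ the projector onto $\mathcal V$.

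1. Find a unit vector $v$ with $v^\top Gv\le\lambda_{\min}(G)+\mu/8$. If $v^\top Gv\le-\mu/8$, add $\frac\mu8vv^\top$ to both $Z$ and $W$, add $v$ to $\mathcal V$, and skip Lines 2–5 (*rank-one step*).
2. Let $U=W^{1/2}$ and $V=PVP$ attain $\mathcal B(Z,W)$. Find $D=DP$ with $\|\nabla q(D)\|\le\mu\xi$.
3. Let $\theta$ be the largest of $1,\frac12,\frac14,\dots$ with $q(0)-q(\theta D)\le\mu^2/400$. The step is *full* if $\theta=1$ and *damped* otherwise.
4. If the step is full, let $G'=\nabla H(Z_D)$ and find a symmetric low-rank $E$ with $\|p(G')-K_0-E\|_2\le\xi$. Set
$$\hat K=E+K_0-P^\perp K_0P^\perp,\qquad W\leftarrow\exp\big(\log W-\hat K/(5\mu)\big).$$
5. Set $Z\leftarrow(V+\theta D)(V+\theta D)^\top$. Add the range of $D$, and that of $\hat K$ if the step is full, to $\mathcal V$.

**Output:** $Z$.

---

The updates preserve $Z=PZP$ and $W=PWP+\omega P^\perp$. Thus $V=PVP$ can be arranged, and all factorizations take place inside the propagated range $\mathcal V$. Whenever Line 2 is reached, $G\succeq-\frac\mu4I$.

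### 2.4 Computational Complexity

In this subsection, poly means $\mathrm{poly}(a,b,\ell)$. Sec. 3.2 shows that, as long as the randomized subroutines have succeeded, $\operatorname{tr}Z\le5$ and $\operatorname{tr}W\le10$, and full steps have $\|G'-G\|\le\mu/10$. In particular, $G$ and $G'$ have spectral norm at most $\Lambda$.

**Proposition 1.** *Each step of Algorithm 2 can be implemented with $O(\sqrt{\Lambda/\mu}\,\ell)$ passes of width poly, so that all subroutines in all epochs succeed with probability at least $0.9$.*

*Proof.* We give each randomized call a failure probability of $1/\mathrm{poly}$ and take a union bound.

*Line 1.* With $O(\varepsilon^{-1/2}\log(d/\beta))$ products, randomized Lanczos finds a Rayleigh quotient within relative error $\varepsilon$ of the top eigenvalue of a positive semidefinite matrix, with probability $1-\beta$ [21]. Apply this to $\Lambda I-G$.

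*Line 2.* The model $q$ is $\frac32\mu$-strongly convex and $O(\Lambda)$-smooth. For $D=DP$, (3) gives $\|\nabla q(D)P^\perp\|\le2\mu\sqrt{\omega d}=\mu\xi/2$. Let $D^*$ minimize $q$ subject to $D=DP$. It therefore suffices to find $D=DP$ within $c\mu\xi/\Lambda$ of $D^*$, for a small absolute constant $c$. Since $\|D^*\|=O(\Lambda/\mu)$, accelerated gradient descent [3] gets within a quarter of this distance in $O(\sqrt{\Lambda/\mu}\,\ell)$ passes of width $\dim\mathcal V$.

We then compress the result, so that $\dim\mathcal V$ does not double. For symmetric $M\succeq-\frac\mu2I$, the resolvent identity gives
$$\|\kappa(M)-\kappa(G_0)\|\le2\|M-G_0\|. \tag{4}$$
The right side is at most poly for $M=G$ and $M=G'$. Stationarity in (3) reads
$$V+D^*=(I-\kappa(G)/\mu)UP-(G+\mu I)^{-1}\big(\nabla H(Z_{D^*})-G\big)V.$$
By (4) and $\|M_1M_2\|_*\le\|M_1\|\|M_2\|$, the matrix $D^*$ is a sum of three terms:

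- $(I-K_0/\mu)UP-V$, whose range lies in $\mathcal V+K_0\mathcal V$;
- $(K_0-\kappa(G_0))UP/\mu$, whose Frobenius norm is at most $4\zeta/\mu$;
- a matrix whose nuclear norm is at most poly.

Every matrix $M$ has a rank-$k$ approximation with Frobenius error at most $\|M\|_*/\sqrt k$. We may therefore truncate the component of the computed $D$ orthogonal to $\mathcal V+K_0\mathcal V$ to rank $k=\mathrm{poly}$ and remain within $c\mu\xi/\Lambda$ of $D^*$. This $k$ does not depend on $\dim\mathcal V$.

*Line 3.* Since $q(0)-q(\theta D)\le\theta\|\nabla q(0)\|\|D\|$, there are $O(\ell)$ halvings.

*Line 4.* By (4), $M=p(G')-K_0$ has Frobenius norm at most poly. Lemma 1 and Markov's inequality give a projector $P'$ of rank poly with $\|P'^\perp M\|_2\le\xi/2$. Take $E=P'MP'$. The remaining part of $\hat K$ equals $K_0P+PK_0P^\perp$. It is computed from $K_0P$, and its range lies in $\mathcal V+K_0\mathcal V$.

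*Width.* Call the following directions new: the ranges of the projectors $P_0$, the vectors $v$, the ranges of the matrices $E$, and the directions kept by the truncations. There are poly of them in the whole run. All other vectors enter $\mathcal V$ through products with some $K_0$. By (2), $\mathcal V$ lies in the block Krylov space of the single matrix $\nabla\mathcal F(0)$ generated by the new directions. Its depth is at most the sum of $\deg p$ over all steps. Hence $\dim\mathcal V\le\mathrm{poly}$. □

## 3 ANALYSIS

We analyze Algorithm 1 inside a host, then prove the two parts of Theorem 1.

### 3.1 Relationship between Range Propagation and the Host

Convergence proofs use exact SVT through one fact: $A-\mathbb S_\tau(A)$ is a subgradient of $\tau\|\cdot\|_*$ at $\mathbb S_\tau(A)$. The next lemma replaces that fact. Put $Y_t=A_t-X_t$, $Q_t=V_tV_t^\top$ and
$$s_t(X)=\tfrac\tau2\big\langle(X^\top X)^{1/2},\,I-Q_t\big\rangle\in\big[0,\tfrac\tau2\|X\|_*\big].$$

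**Lemma 3** (**Telescoping**). *For every input sequence and every $X$, Algorithm 1 satisfies*
$$\tau\|X_t\|_*+\langle Y_t,X-X_t\rangle\le\tau\|X\|_*+s_{t-1}(X)-s_t(X)+\tfrac32(\rho_t-\tau)_+\|X\|_*.$$

*Proof.* Write $Y_t=U_tM_1+M_2$, where $M_1=B_t-\mathbb S_\tau(B_t)$ and $M_2=A_t-U_tB_t$. Since $U_t^\top M_2=0$, we have $\langle Y_t,X_t\rangle=\tau\|X_t\|_*$ and $Y_t^\top Y_t=M_1^\top M_1+M_2^\top M_2$.

The matrix $M_1$ satisfies $\|M_1\|_2\le\tau$ and $M_1=M_1Q_t$. The range of $U_t$ contains that of $A_tV_{t-1}$, so $M_2Q_{t-1}=0$. With $\rho=\max(\rho_t,\tau)$, it follows that
$$Y_t^\top Y_t\preceq\rho^2(I+Q_t-Q_{t-1}).$$
Hence $u^\top Y_tv\le\rho\,\big(1+\frac12v^\top(Q_t-Q_{t-1})v\big)$ for unit vectors $u,v$, and the bracket is at most $\frac32$. Summing over the singular triplets of $X$ proves the claim. □

Now let $f$ be any closed proper convex function for which (1) has a minimizer $X^*$. An example is the RPCA loss $\|O-X\|_1$. Choose $Y^*\in\tau\,\partial\|X^*\|_*$ with $-Y^*\in\partial f(X^*)$, and let $A^*=X^*+Y^*$. After scaling the objective to absorb a fixed penalty parameter, ADMM takes the Douglas–Rachford form
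$$X_t'=\operatorname{prox}_f(2X_t-A_t),\qquad A_{t+1}=A_t+X_t'-X_t. \tag{5}$$

**Theorem 2** (**ADMM with range propagation**). *Run (5) with $X_t$ from Algorithm 1. Let $\bar X,\bar X'$ be the averages over $T$ iterations, and let*
$$\Delta_T^2=\|A_1-A^*\|^2+\Big(\tau+3\sum_{t\le T}(\rho_t-\tau)_+\Big)\|X^*\|_*.$$
*Then $\|A_{T+1}-A^*\|\le\Delta_T$, $\|\bar X'-\bar X\|\le2\Delta_T/T$, and*
$$0\le f(\bar X')+\tau\|\bar X\|_*+\langle Y^*,\bar X'-\bar X\rangle-F(X^*)\le\frac{\Delta_T^2}{2T}.$$

*Proof.* Let $D_t=X_t'-X_t$. Then $-(Y_t+D_t)\in\partial f(X_t')$ and $A_{t+1}=X_t'+Y_t$. Let $e_t$ be the sum of the last three terms in Lemma 3 at $X=X^*$. Adding that lemma to the subgradient inequality for $f$ gives
$$\begin{aligned}
f(X_t')+\tau\|X_t\|_*+\langle Y^*,D_t\rangle-F(X^*)&\le\langle D_t,A^*-A_{t+1}\rangle+e_t\\
&\le\tfrac12\|A_t-A^*\|^2-\tfrac12\|A_{t+1}-A^*\|^2+e_t.
\end{aligned}$$
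The left side is convex in $(X_t,X_t')$, and it is nonnegative everywhere by the choice of $Y^*$. Sum over $t$, apply Jensen's inequality, and use $\sum_tD_t=A_{T+1}-A_1$. □

When the residual check holds, this is the usual bound for exact SVT, with $\tau\|X^*\|_*$ added once. The check can be enforced to sufficient accuracy by sampling the *change* in the input.

**Corollary 1.** *Suppose a bound $M\ge\max(\tau,\|A_1-A^*\|,\|X^*\|_*)$ is known. After $O(\frac M\tau\sqrt T\log\frac{2mTM}{\tau})$ initial block products, $T$ iterations of (5) can be run with three block products each, of width $\mathrm{poly}(TM/\tau)$, so that $\Delta_T^2\le8M^2$ with probability at least $0.9$.*

*Proof.* We have $\|A_1-Y^*\|\le2M$ and $\|Y^*\|_2\le\tau$. So $A_1$ has at most $(14TM/\tau)^2$ singular values above $\tau(1+\frac1{7T})$. Apply Lemma 2 to $\tau^2I-A_1A_1^\top$, with $\gamma=\tau^2/T$, $\Lambda=9M^2$ and $\beta=\frac1{20}$. This yields $\|P_0^\perp A_1\|_2\le\tau(1+1/T)$.

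Let $E_t$ consist of a basis for the range of $P_0$ and the columns of $(A_t-A_1)\Omega_t$, for a fresh Gaussian $\Omega_t$. If $\rho_s\le\tau(1+2/T)$ for all $s<t$, Theorem 2 gives $\|A_t-A_1\|\le4M$. Lemma 1 with polynomial width then gives $\rho_t\le\tau(1+2/T)$, except with probability $1/(20T)$. By induction and a union bound, $\Delta_T^2\le M^2+7\tau M\le8M^2$. □

Accelerated hosts weight the $t$-th inequality by a factor of order $t$, which spoils this cancellation. Sec. 3.3 shows that some loss is unavoidable for them.

### 3.2 Upper Bound

Fix an epoch and assume that its subroutines succeed. Constants hidden in $O(\xi)$ do not depend on $C$. We use two nonnegative potentials,
$$J=H(Z)+\mu\mathcal B(Z,W),\qquad\Phi=\mathcal D(Z^*,W).$$
Their values after a step are denoted $J'$ and $\Phi'$. We have $H(Z)\ge\gamma\operatorname{tr}Z$ and $\mu\ge\gamma$. Hence $J\le5\gamma$ implies $\operatorname{tr}Z+\mathcal B(Z,W)\le5$, and so $\operatorname{tr}W\le10$. The next three lemmas assume $J\le5\gamma$.

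**Lemma 4.** *A rank-one step satisfies $J'\le J-\mu^2/128$ and $\Phi'\le\Phi+\mu/8$.*

*Proof.* By smoothness, $H$ decreases by at least $\mu^2/64-\mu^2/128$. Appending the column $\sqrt{\mu/8}\,v$ to both factors shows that $\mathcal B$ does not increase. The bound on $\Phi'$ follows from operator monotonicity of the logarithm. □

For the other steps, put $\Delta=\theta D$, $G'=\nabla H(Z_\Delta)$, $V^+=V+\Delta$ and $Z^+=V^+V^{+\top}$. Define
$$\delta=q(0)-q(\Delta)+\mu\xi^2,\qquad J^+=H(Z^+)+\mu\|V^+-U\|^2.$$
Note that $q(0)=J$ and $\delta\le\mu^2/200$.

**Lemma 5.** *Damped and full steps satisfy*
$$\|G'-G\|^2+\mu\|\Delta\|^2\le2\delta\le\frac{\mu^2}{100},\qquad J^+\le J-\tfrac34\delta+\mu\xi^2. \tag{6}$$
*A damped step also satisfies $J'\le J-\mu^2/2000$ and $\Phi'=\Phi$.*

*Proof.* The derivative of $q$ along $D$ is nondecreasing, so
$$\langle\nabla q(\Delta),\Delta\rangle\le\mu\xi\|\Delta\|\le\mu\xi^2+\tfrac\mu4\|\Delta\|^2.$$
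Since $H$ is convex and 1-smooth and $G\succeq-\frac\mu4I$,
$$q(0)\ge q(\Delta)-\langle\nabla q(\Delta),\Delta\rangle+\tfrac12\|G'-G\|^2+\tfrac34\mu\|\Delta\|^2.$$
These two inequalities give the first part of (6). Next, $Z^+=Z_\Delta+\Delta\Delta^\top$, so
$$H(Z^+)\le H(Z_\Delta)+\langle G',\Delta\Delta^\top\rangle+\tfrac12\|\Delta\|^4. \tag{7}$$
Therefore
$$J^+-q(\Delta)\le\|G'-G\|\|\Delta\|^2+\tfrac12\|\Delta\|^4\le\tfrac\delta5+\tfrac\delta{100},$$
which gives the second part of (6).

In a damped step, $q(0)-q(2\Delta)>\mu^2/400$. Convexity gives $q(0)-q(\Delta)\ge\mu^2/800$. The weights are unchanged and $J'\le J^+$, so the last claim follows for large $C$. □

A full step need not decrease $J$. It instead yields a lower bound on the optimum, and the weight update turns any remaining gap into a decrease of $\Phi$.

**Lemma 6.** *A full step satisfies*
$$J'\le J+O(\xi),\qquad J'\le\tfrac98\gamma+5\mu(\Phi-\Phi')+O(\xi).$$

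*Proof.* By (6), $G'\succeq-\frac\mu2I$. Let $S=(I+G'/\mu)^{-1}$ and $K=\kappa(G')=\mu(I-S)$. Then $0\prec S\preceq2I$, $\|K\|_2\le\mu$ and $K\preceq G'$.

Put $\Xi=V^+-SU$. By (3),
$$(G'+\mu I)\Xi=\tfrac12\nabla q(\Delta)+(G'-G)\Delta.$$
The right side has norm at most $\frac\mu2(\xi+\|\Delta\|/5)$. With (6), this gives
$$\max\big\{\mu\|\Xi\|^2,\ \langle\Xi,(G'+\mu I)\Xi\rangle\big\}\le\tfrac\delta5+2\xi. \tag{8}$$

*Comparison with the optimum.* Completing the square gives
$$\langle G',Z^+\rangle+\mu\|V^+-U\|^2=\langle K,W\rangle+\langle\Xi,(G'+\mu I)\Xi\rangle.$$
Convexity gives $H(Z^*)\ge H(Z_\Delta)+\langle G',Z^*-Z_\Delta\rangle$. Combining these with (7), (8), $K\preceq G'$ and $H(Z^*)\le\gamma$, we get
$$J^+\le\gamma+\langle K,W-Z^*\rangle+\tfrac\delta4+2\xi. \tag{9}$$

*Cost of moving the weights.* Let $W'$ be the new weights, $U'=W'^{1/2}$ and $h=\|U'-U\|^2$. Expansion shows
$$\|SU-U'\|^2-\|SU-U\|^2=\langle I-S,W'-W\rangle+\langle S(U'-U),U'-U\rangle.$$
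The last term is at most $2h$. Replacing $SU$ by $V^+$ on the left adds $-2\langle\Xi,U'-U\rangle\le\|\Xi\|^2+h$. Since $\mathcal B(Z^+,W')\le\|V^+-U'\|^2$,
$$J'\le J^++\langle K,W'-W\rangle+3\mu h+\tfrac\delta5+2\xi. \tag{10}$$

*Gain from moving the weights.* Line 4 and the choice of $p$ give
$$\|K-\hat K-P^\perp\kappa(G_0)P^\perp\|_2\le3\xi,\qquad0\preceq\kappa(G_0)\preceq\mu I.$$
In particular $\|\hat K\|_2\le5\mu$, so $\operatorname{tr}W'\le e\operatorname{tr}W=O(1)$. Also,
$$\operatorname{tr}(P^\perp W')=\|P^\perp U'\|^2\le2h+2\omega d.$$
Hence every $Y\succeq0$ with $\operatorname{tr}Y\le10$ satisfies
$$\langle K,W'-Y\rangle\le\langle\hat K,W'-Y\rangle+2\mu h+O(\xi).$$
Because $\hat K=5\mu(\log W-\log W')$,
$$\langle\hat K,W'-Y\rangle=5\mu\big[\mathcal D(Y,W)-\mathcal D(Y,W')-\mathcal D(W',W)\big].$$
Finally, $\mathcal D(W',W)\ge h$. This follows by expanding in the two eigenbases and using $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Together, these facts give
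$$\langle K,W'-Y\rangle+3\mu h\le5\mu\big[\mathcal D(Y,W)-\mathcal D(Y,W')\big]+O(\xi). \tag{11}$$

The first claim follows from (6), (10) and (11) with $Y=W$. The second follows from (9), (10) and (11) with $Y=Z^*$, since $\delta\le\mu^2/200\le\gamma/200$. □

*Proof of Theorem 1(i).* At the start of an epoch, $J\le4\gamma+\xi$ and
$$\Phi\le\log(1/\omega)+5=O(\ell+\log C).$$
By Lemmas 4–6, all increases of $J$ add up to $O(N\xi)\le\gamma/8$ for large $C$. By induction, $J\le5\gamma$ throughout.

Each rank-one or damped step lowers $J$ by at least $\mu^2/2000$. There are thus at most $10^4\gamma/\mu^2=10^4\gamma^{-1/3}$ such steps, and together they raise $\Phi$ by $O(1)$. For large $C$, at least $N/2$ steps are full.

Average the second bound of Lemma 6 over the full steps. Since $\mu/N\le\gamma/(C\ell)$, one of them ends with
$$J'\le\tfrac98\gamma+\frac{10\mu}{N}\,O(\ell+\log C)+O(\xi)\le\tfrac32\gamma.$$
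The epoch therefore ends with $H(Z)\le J\le2\gamma$.

By Lemma 2 and Proposition 1, the epoch uses
$$O\big(\sqrt{\Lambda/\gamma}\,\ell+N\sqrt{\Lambda/\mu}\,\ell\big)=O\big(\sqrt\Lambda\,\gamma^{-2/3}\ell^2\big)$$
passes. The sum over epochs is geometric and equals $O(\sqrt\Lambda\,a^{2/3}\ell^2)=O(a^{1/6}(a+b)^{1/2}\ell^2)$. □

### 3.3 Lower Bound

The hard instance hides a chain of vectors, of which each pass reveals one. An algorithm with too few passes must cut the solution off before the chain ends. An abrupt cut-off is expensive in the nuclear norm term, and the loss is built to penalize a gradual one.

Notation in this subsection is local. By rescaling $X$, we assume $R=1$.

**The chain** Fix integers $N,h\ge1$. Let $\nu=Nh$ and $m=n=(\nu+1)r$, with $r$ chosen later. Write $x\in\mathbb R^n$ in blocks $x_0,\dots,x_\nu\in\mathbb R^r$.

Draw independent Haar orthogonal $r\times r$ matrices $O_1,\dots,O_\nu$, and set $q_0=e_1$ and $q_i=O_iq_{i-1}$. Let $\alpha_i=\sqrt h$ if $h$ divides $i$, and $\alpha_i=1$ otherwise. Define the symmetric matrix $\mathcal L$ by
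$$x^\top\mathcal Lx=\sum_{i=1}^{\nu}\Big\|\frac{x_i}{\alpha_i}-\frac{O_ix_{i-1}}{\alpha_{i-1}}\Big\|^2,\qquad\text{so that }0\preceq\mathcal L\preceq4I.$$

For $0\le j\le N$, let $z_j\in\mathbb R^n$ equal $q_{jh}$ in block $jh$ and zero elsewhere. Let $u$ be the unit vector proportional to $(\alpha_iq_i)_i$. Then $\mathcal Lu=0$, and all the products $z_j^\top u$ equal $\sqrt\sigma$, where
$$\sigma=\frac{h}{(N+1)h+N(h-1)}\ge\frac1{3N}.$$

**The loss** Put $\delta=\sigma/(2N+4)$, and define
$$c_0(X)=\sigma-z_0^\top Xz_0,\qquad c_j(X)=z_{j-1}^\top Xz_j+z_j^\top Xz_{j-1}-2z_j^\top Xz_j\quad(1\le j\le N),$$
$$\phi(X)=\frac1{12}\sum_{j=0}^N\big(c_j(X)-\delta\big)_+^2.$$
The gradients of the $c_j$ are mutually orthogonal and have squared norms at most 6. So $\phi$ is convex and 1-smooth. It vanishes at $uu^\top$, and hence $\phi(X)\le\frac12\|X-uu^\top\|^2\le\|X\|^2+1$.

To stop large query points from exposing the chain, let $\chi(X)=2\|X\|^2-2$ and
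$$\tilde\phi=\max_{0\le\theta\le1}\big\{(1-\theta)\phi+\theta\chi-\theta^2/2\big\}.$$
Then $\tilde\phi$ is convex, $\tilde\phi\ge\phi$ and $\tilde\phi(uu^\top)=0$. Its gradient is $(1-\theta)\nabla\phi+\theta\nabla\chi$, where $\theta$ is $\chi-\phi$ clipped to $[0,1]$. For $\|X\|\ge2$ we have $\tilde\phi=\chi-\frac12$. For $\|X\|\le2$ we have $\|\nabla\chi-\nabla\phi\|\le11$. Thus $\tilde\phi$ is smooth with constant $4+11^2=125$.

Our instance is $f(X)=\frac L{125}\tilde\phi(X)-\tau\langle I-\mathcal L/4,X\rangle$. Its objective is
$$F=\tfrac L{125}\tilde\phi+\tau\psi,\qquad\psi(X)=\|X\|_*-\langle I-\mathcal L/4,X\rangle\ge0.$$
The minimum is $0$, attained at $uu^\top$, whose nuclear norm is 1.

**Lemma 7.** *If $z_N^\top Xz_N\le\delta$ or $\|X\|\ge2$, then*
$$F(X)\ge\min\Big\{\frac{\tau}{48Nh^2},\ \frac{L}{432000N^3}\Big\}.$$

*Proof.* If $\|X\|\ge2$, then $F(X)\ge L/25$, so consider the other case. Let $\Gamma=\sum_{j=1}^N(z_j-z_{j-1})(z_j-z_{j-1})^\top$. For $x\in\mathbb R^n$, put $y_i=q_i^\top x_i/\alpha_i$. By Cauchy–Schwarz,
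$$x^\top\Gamma x=h\sum_{j=1}^N(y_{jh}-y_{(j-1)h})^2\le h^2\sum_{i=1}^\nu(y_i-y_{i-1})^2\le h^2\,x^\top\mathcal Lx.$$
Therefore $0\preceq I-\mathcal L/4+\Gamma/(4h^2)\preceq I$, which implies $\langle\Gamma,X\rangle\le4h^2\psi(X)$ for every $X$.

The definitions give the identity
$$\sigma=\langle\Gamma,X\rangle+\sum_{j=0}^Nc_j(X)+z_N^\top Xz_N.$$
Its right side is at most $4h^2\psi+\sqrt{24N\phi}+(N+2)\delta$, and $(N+2)\delta=\sigma/2$. So either $\psi\ge\sigma/(16h^2)$ or $\phi\ge\sigma^2/(384N)$. Substituting $\sigma\ge1/(3N)$ proves the claim. □

**Lemma 8.** *For some $r=\mathrm{poly}(w,\nu)$, the output of any algorithm making fewer than $\nu$ passes of width $w$ satisfies the hypothesis of Lemma 7 with probability at least $0.9$.*

*Proof.* Fix the algorithm's random seed. We may assume that it makes $\nu-1$ passes, and we regard its output as the query point of pass $\nu$.

*A simulated run.* The products with $\mathcal L$ in one pass require at most $4w$ vector products with each $O_i$ or its transpose. In pass $t$, record all these products, and also $q_t$. Answer the algorithm using only the terms of $\phi$ with $jh<t$. The answers are then functions of the record.

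*The chain stays hidden.* Let $\mathcal G_i$ be generated by the record of passes $1,\dots,i-1$ and by all $O_{i'}$ with $i'\ne i$. Those passes access $O_i$ only through vector products. Given $\mathcal G_i$, the matrix $O_i$ is thus uniform among orthogonal maps with prescribed values on a subspace of dimension at most $k=4w\nu$. This subspace is spanned by the vectors submitted to $O_i$ and those returned by $O_i^\top$. Let $\Pi_i$ project onto it, and put $\beta_i=\mathbb E\|\Pi_iq_{i-1}\|$.

The vector $q_{i-1}$ is $\mathcal G_i$-measurable, and
$$q_i=O_i\Pi_iq_{i-1}+O_i\Pi_i^\perp q_{i-1}.$$
Given $\mathcal G_i$, the second term is uniform on a sphere of radius at most 1 in a subspace of dimension at least $r-k$. So every $\mathcal G_i$-measurable matrix $M$ with $\|M\|_2\le1$ and $\|M\|^2\le k$ satisfies
$$\mathbb E\|Mq_i\|\le\beta_i+\sqrt{k/(r-k)}. \tag{12}$$

The algorithm's queries in passes $1,\dots,i$ are $\mathcal G_i$-measurable, and so is $O_{i+1}$. Hence $\Pi_{i+1}$ is $\mathcal G_i$-measurable. Taking $M=\Pi_{i+1}$ gives $\beta_{i+1}\le\beta_i+\sqrt{k/(r-k)}$. Since $\beta_1=0$, the right side of (12) is at most $\nu\sqrt{k/(r-k)}$ for every $i$.

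*The simulation is faithful.* Let $X$ be the query point of a pass $t\le jh$. Apply (12) with $i=jh$ to the corresponding block columns of $X/2$ and $X^\top/2$, replaced by zero when $\|X\|>2$. There are at most $\nu N$ pairs $(t,j)$. By Markov's inequality and a union bound, a polynomial $r$ ensures the following with probability at least $0.9$:
$$\|X\|>2\quad\text{or}\quad\|Xz_j\|+\|X^\top z_j\|\le\delta/4,\qquad\text{for all such pairs}.$$

In the first case, $\tilde\phi=\chi-\frac12$ near $X$, with or without the omitted terms. In the second case, $|c_j(X)|\le\frac34\delta$, so the omitted term and its gradient vanish. On this event the true and simulated runs coincide, by induction on $t$. The pair $(t,j)=(\nu,N)$ gives the conclusion. □

*Proof of Theorem 1(ii).* Take $N=\lfloor a^{1/3}/76\rfloor$ and $h=\lfloor\sqrt{b/(49N)}\rfloor$. The hypotheses give $N,h\ge1$, and the bound in Lemma 7 exceeds $\epsilon$. By Lemma 8, an algorithm with fewer than $Nh$ passes fails with probability at least $0.9$ on the random instance, and hence on some fixed instance. Finally,
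$$Nh\ge\frac{\sqrt{Nb}}{14}\ge\frac{a^{1/6}b^{1/2}}{200}.\qquad\square$$

## 4 DISCUSSIONS

Whether the power iteration can be removed depends on the host. ADMM needs none inside its loop, because the errors of range propagation cancel. Accelerated hosts cannot keep their rate with a bounded number of passes per iteration. For smooth losses, the best error attainable after $T$ passes is $\tilde\Theta(T^{-3/2})$, and the lower bound already holds when a minimizer has rank one.

Three questions remain open. When $\tau\ll LR$, the bounds of Theorem 1 differ by a factor $\sqrt{LR/\tau}$, which does not depend on $\epsilon$. The hard loss is not quadratic, so least-squares losses might need fewer passes. Finally, the smallest width compatible with the optimal number of passes is unknown, and finding it would be the next step toward a practical solver.
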